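\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[The order of the bootstrap error]{The order of the bootstrap error for means in Hilbert space, with an application to the length-biased model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n\ge2$ independent observations from a law with finite second moment on a separable Hilbert space. We determine the mean squared Mallows distance between the law of the normalized sample mean and Efron's bootstrap estimate of it. Up to universal factors and an additive term $\lambda_1/n$, where $\lambda_1$ is the largest eigenvalue of the covariance, it equals an explicit integral of truncated squared ridge leverages. Unless the law is uniform on two points, the additive term can be traded for an explicit factor that does not depend on $n$. The plug-in version of the integral has the right order in expectation, and the bootstrap is minimax, up to a universal factor, over the laws carried by any given set. For length-biased data with bounded support, and under conditions at the origin and on the bandwidth, this yields the order of the $L_2$ bootstrap error for the estimators of Cox and Jones.
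\end{abstract}

\maketitle

\section{Introduction}

A density $f$ is commonly estimated by smoothing an estimate $F_n$ of its distribution function, and the result is judged by a weighted $L_p$ distance:
\begin{equation}\label{kde}
f_n(t)=\frac1h\int K\Big(\frac{t-x}{h}\Big)dF_n(x),\qquad I_n(p)=\int|f_n-f|^p\,d\nu .
\end{equation}
For direct samples, Cs\"org\H{o} and Horv\'ath \cite{CH} proved that $I_n(p)$ is asymptotically normal. For length-biased samples, $F_n$ is the estimator of Cox \cite{Cox} (see also Vardi \cite{Vardi} and Horv\'ath \cite{Horvath}) and $f_n$ is that of Jones \cite{Jones}. In this model Zamini \cite{Zamini} gave a central limit theorem for the bootstrap version of $I_n(p)$, $1<p<\infty$. The proof couples the bootstrap process to a Gaussian process at a rate $n^{-1/r}$ with $r>4$, and this forces $n^{1/4}h\to\infty$.

The question underneath such results is how far the conditional law of the bootstrap process is from the law that it imitates. In the length-biased model two sources of error act together. The summands carry the unbounded weights $1/Y_i$, and their effective dimension $1/h$ grows with $n$. This suggests looking for one formula that accounts for tails and dimension at once.

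Bickel and Freedman \cite{BF} analyzed the bootstrap of Efron \cite{Efron} in the Mallows distance $d_2$. They bounded its error for the mean by the distance between the empirical and the true distribution. This proves consistency but loses much in high dimension. Gin\'e and Zinn \cite{GZ} characterized consistency in infinite dimension, and Beran \cite{Beran} proved asymptotic minimaxity for regular real-valued statistics. For the Gaussian approximation, upper bounds in $d_2$ are due to Zhai \cite{Zhai}, Eldan, Mikulincer and Zhai \cite{EMZ} and Bonis \cite{Bonis}. Sharper fourth-moment bounds were recently obtained by Fang, Su, Wang and Wang \cite{FSWW} and, in coordinatewise form, by Ruan \cite{Ruan}. For the bootstrap, Cattaneo, Masini and Underwood \cite{CMU} construct couplings in $\ell_p$ norms, also for non-identically distributed data. In fixed dimension their rates are essentially $n^{-1/4}$ under four moments and $n^{-1/3}$ under six. We know of no earlier result that gives the order of the bootstrap error at each individual law in general dimension.

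In this paper we find that order for independent, identically distributed elements of a Hilbert space with finite second moment. If they are centered with covariance $\Sigma$, the answer is
\[
L_n=\frac1n\int_0^\infty E\min\big\{n,\langle X,(\Sigma+s)^{-1}X\rangle\big\}^2\,ds .
\]
Theorem \ref{main} says that the mean squared Mallows error, increased by $\|\Sigma\|/n$, lies between two universal multiples of $L_n$ for every $n\ge2$. For every fixed law except the uniform laws on two points, the error itself is of order $L_n$. Theorem \ref{optimal} says that when only a set carrying the observations is known, no method improves on the worst-case error of the bootstrap by more than a universal factor. Theorem \ref{plugin} gives a simple statistic whose expectation is of order $L_n$. Theorem \ref{lb} and Corollary \ref{Lp} return to length-biased data.

The lower bounds concern the law of the whole random element. The law of one particular functional may be reproduced more accurately. Supremum norms and infinite variances are not treated.

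\section{Main results}

Let $F$ be a continuous distribution on $(0,\tau]$, $\tau<\infty$, with mean $\mu$. Let $Y,Y_1,\dots,Y_n$ be independent with the length-biased law $dG(y)=\mu^{-1}y\,dF(y)$. Put $W(y)=\mu/y$ and $W=W(Y)$, so that $EW=1$ and $W\ge\mu/\tau$. Cox's estimator is
\[
F_n(t)=\sum_iY_i^{-1}\one\{Y_i\le t\}\Big/\sum_iY_i^{-1},
\]
and $f_n$ is given by \eqref{kde}. Write $F_{n,n}$ and $f_{n,n}$ for the same estimators computed from $n$ draws with replacement from the sample. For a bounded measurable map $\Phi:(0,\tau]\to L_2(G)$, set
\[
T_n=\sqrt n\int\Phi\,d(F_n-F),\qquad T_n^*=\sqrt n\int\Phi\,d(F_{n,n}-F_n).
\]
The choice $\Phi(y)=\one_{[y,\infty)}$ gives the \emph{Cox process} $\sqrt n(F_n-F)$. The choice $\Phi(y)=h^{-1}K((\cdot-y)/h)$ gives the \emph{Jones process} $\sqrt n(f_n-\bar f_h)$, where $\bar f_h=\int\Phi\,dF$. The measure $G$ is the weight used for $I_n(2)$ in \cite{Zamini}. Apart from a random factor close to one, $T_n$ is a normalized sum of copies of
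\begin{equation}\label{X}
X=X(Y)=W(Y)\Big(\Phi(Y)-\int\Phi\,dF\Big).
\end{equation}

We therefore begin with an arbitrary law $P$ on a real separable Hilbert space $(H,|\cdot|)$. \emph{All laws on $H$ are assumed to have a finite second moment.} Let $X,X_1,X_2,\dots$ be independent with law $P$, mean $m$ and covariance $\Sigma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_j$, and put $\xi_j=\lambda_j^{-1/2}\langle X-m,e_j\rangle$. The empirical law of $X_1,\dots,X_n$ is $P_n$, and its covariance is $\widehat\Sigma_n$.

The squared Mallows distance $d_2^2$ between two laws is the minimum of $E|U-V|^2$ over their couplings. Let $\Lambda_n(P)$ be the law of $n^{-1/2}\sum_{i\le n}(X_i-m)$. Efron's bootstrap estimates it by $\Lambda_n(P_n)$, with error
\[
B_n(P)=E\,d_2^2\big(\Lambda_n(P_n),\Lambda_n(P)\big).
\]
Equivalently, $B_n(P)$ is the least mean squared distance between the bootstrap sum and a copy of the true sum that is \emph{independent of the data}. Define the ridge leverage (cf.\ \cite{AM}) and its integral by
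\[
\ell_s(x)=\langle x-m,(\Sigma+s)^{-1}(x-m)\rangle,\qquad
L_n(P)=\frac1n\int_0^\infty E\big(n\wedge\ell_s(X)\big)^2ds .
\]
Since $nL_n$ is nondecreasing and $L_n/n$ is nonincreasing in $n$,
\begin{equation}\label{doubling}
L_n(P)/3\le L_N(P)\le3L_n(P)\qquad(n\le N\le3n).
\end{equation}
For a point mass $B_n=L_n=0$, and we disregard this trivial case. Otherwise let
\[
\gamma(P)=\big(E|\xi_1^2-1|\big)^4+1-\lambda_1/\tr\Sigma .
\]
This number is at most $17$, and it vanishes only if $P$ is uniform on two points. The letters $c,C$ denote positive universal constants, except in the results on length-biased data, where they may depend on $F$, $K$ and $p$.

The following conditions are used only for length-biased data.

\smallskip\noindent\textbf{Assumptions}

\noindent\textbf{K(1).} $K$ is Lipschitz, vanishes outside $[-1,1]$, and has integral one.

\noindent\textbf{F(1).} $F$ has a density $f$, and $f(x)/x^3$ is bounded.

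\noindent\textbf{G(1).} $EY^{-4}<\infty$.

\noindent\textbf{G(2).} $G(x)\asymp x^\alpha$ as $x\downarrow0$, for some $2<\alpha<4$.

\smallskip
Condition \textbf{F(1)} is among the assumptions of \cite{Zamini}, and it implies \textbf{G(1)}.

\begin{theorem}\label{main}
For every $H$, every law $P$ on $H$ with finite second moment and every $n\ge2$,
\[
c\,L_n(P)\le B_n(P)+\frac{\lambda_1}{n}\le C\,L_n(P)
\qquad\text{and}\qquad B_n(P)\ge c\,\gamma(P)L_n(P).
\]
\end{theorem}

In particular, $B_n\asymp L_n$ with universal constants whenever $\lambda_1\le\frac12\tr\Sigma$. Lemma \ref{LM} evaluates $L_n$ in two common cases. If $X$ is centered with identity covariance in $\mathbb R^d$, then $L_n\asymp E\min(|X|^2,|X|^4/n)$. If $\sup_jE\xi_j^4\le\kappa$, then
\[
c\sum_j\lambda_j\min(1,j/n)\le L_n\le C\kappa\sum_j\lambda_j\min(1,j/n).
\]

\begin{proof}
Let $\beta(A,A')=d_2(N(0,A),N(0,A'))$. Let $\delta_n(P)=E\beta^2(\widehat\Sigma_n,\widehat\Sigma_n')$, where $\widehat\Sigma_n'$ is an independent copy of $\widehat\Sigma_n$. The laws $\Lambda_n(P_n)$ and $\Lambda_n(P)$ have covariances $\widehat\Sigma_n$ and $\Sigma$. By \eqref{gel} and the triangle inequality,
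\[
B_n(P)\ge E\beta^2(\widehat\Sigma_n,\Sigma)\ge\delta_n(P)/4 .
\]
Both lower bounds now follow from Lemma \ref{lower}.

For the upper bound, let $\widehat\Sigma_n^*$ be the empirical covariance of a bootstrap sample, and let $E^*$ denote expectation given the data. Lemma \ref{lower}, applied to the law $P_n$, gives
\[
L_n(P_n)\le C\big\{\delta_n(P_n)+n^{-1}\tr\widehat\Sigma_n\big\}
\le C\big\{4E^*\beta^2(\widehat\Sigma_n^*,\Sigma)+n^{-1}\tr\widehat\Sigma_n\big\}.
\]
Take expectations. Lemma \ref{upper}, with the multinomial resampling counts as weights, and \eqref{trace} yield
\begin{equation}\label{plugup}
EL_n(P_n)\le CL_n(P).
\end{equation}
Now pass from $\Lambda_n(P_n)$ to $N(0,\widehat\Sigma_n)$, then to $N(0,\Sigma)$, then to $\Lambda_n(P)$. By Lemma \ref{gauss} for $P_n$ and for $P$, and Lemma \ref{upper} with unit weights,
\[
B_n(P)\le C\{EL_n(P_n)+L_n(P)\}\le CL_n(P).
\]
Finally, $\lambda_1/n\le CL_n(P)$ by \eqref{trace}.
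\end{proof}

A \emph{method} is a measurable, possibly randomized, rule $\widehat\Lambda$ that turns $n$ observations into a law on $H$. Weighted, smoothed and $m$ out of $n$ bootstraps are examples, as are fitted normal laws. The risk of a method when the observations have law $Q$ is $R_n(\widehat\Lambda,Q)=E\,d_2^2(\widehat\Lambda,\Lambda_n(Q))$.

\begin{theorem}\label{optimal}
Let $n\ge2$ and let $\widehat\Lambda$ be any method.

\noindent\textup{(i)} For every $P$, the random population $Q=P_{2n}$ satisfies
\[
E\,R_n(\widehat\Lambda,Q)\ge c\,\gamma(P)L_n(P),\qquad E\,B_n(Q)\le CL_n(P).
\]
\textup{(ii)} For every nonempty Borel set $A\subset H$,
\[
\sup_{P(A)=1}B_n(P)\le C\sup_{P(A)=1}R_n(\widehat\Lambda,P).
\]
\end{theorem}

In (i) the method may be designed with knowledge of $P$.

\begin{proof}
We first show that
\begin{equation}\label{redraw}
\delta_N(P)\le16\,E\,R_n(\widehat\Lambda,P_N)\qquad(N\ge2n).
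\end{equation}
A sample of size $n$ from $P_N$ is obtained by drawing $n$ indices from $\{1,\dots,N\}$. Condition on these indices, and redraw from $P$ some $N-n$ of the $X_i$ that were not selected. This leaves $\widehat\Lambda$ unchanged, and it preserves the joint law of $\widehat\Lambda$ and $\widehat\Sigma_N$. Compare the old and the new $\widehat\Sigma_N$ with the covariance of $\widehat\Lambda$. By \eqref{gel}, their root mean square $\beta$-distance $a$ satisfies $a^2\le4ER_n(\widehat\Lambda,P_N)$.

By exchangeability, $a$ does not depend on which $N-n$ points are redrawn. Since $2(N-n)\ge N$, two successive redrawings can replace all the points. Hence $\delta_N(P)\le4a^2$, which proves \eqref{redraw}.

The first part of (i) follows from \eqref{redraw}, Lemma \ref{lower} and \eqref{doubling}. The second follows from Theorem \ref{main}, \eqref{doubling} and \eqref{plugup}.

For (ii), let $r$ be the supremum on the right. If $P(A)=1$, then $P_{2n}(A)=1$ almost surely. So \eqref{redraw} and Lemma \ref{lower} give $L_n(P)\le C(r+\lambda_1/n)$. For $x,y\in A$, apply (i) and \eqref{trace} to the law with masses $1/3$ and $2/3$ at $x$ and $y$. This gives $|x-y|^2/n\le Cr$. As $\lambda_1\le\sup_{x,y\in A}|x-y|^2$, we get $L_n(P)\le Cr$, and Theorem \ref{main} completes the proof.
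\end{proof}

The plug-in value $L_n(P_n)$ is easy to compute. Let $\Gamma$ be the matrix with entries $n^{-1}\langle X_i-\bar X,X_j-\bar X\rangle$. Under $P_n$, the ridge leverage of $X_i$ is $n[\Gamma(\Gamma+s)^{-1}]_{ii}\le n$. Therefore
\[
L_n(P_n)=\sum_{i=1}^n\int_0^\infty\big[\Gamma(\Gamma+s)^{-1}\big]_{ii}^2\,ds .
\]

\begin{theorem}\label{plugin}
For every $P$ with finite second moment and every $n\ge2$,
\[
cL_n(P)\le EL_n(P_n)\le CL_n(P).
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{plugup}. By \eqref{trace},
\[
\tr\Sigma/n\le2E\tr\widehat\Sigma_n/n\le CEL_n(P_n).
\]
This settles $n\le3$, because $L_n(P)\le C\tr\Sigma$. For $n\ge4$, put $k=\lfloor n/2\rfloor$ and apply \eqref{redraw} to the bootstrap based on $k$ observations. With Theorem \ref{main} and \eqref{doubling}, this gives $\delta_n(P)\le16EB_k(P_n)\le CEL_n(P_n)$. Now use Lemma \ref{lower}.
\end{proof}

We return to length-biased data, with $H=L_2(G)$. Let $\mathcal E_n$ be the mean squared Mallows distance between the conditional law of $T_n^*$ and the law of $T_n$.

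\begin{theorem}\label{lb}
Let $F$ be continuous and carried by $(0,\tau]$. The following hold for all large $n$.

\noindent\textup{(i)} For the Cox process under \textbf{G(1)}, $\mathcal E_n\asymp n^{-1}\log n$.

\noindent\textup{(ii)} For the Cox process under \textbf{G(2)}, $\mathcal E_n\asymp n^{1-\alpha/2}$.

\noindent\textup{(iii)} For the Jones process under \textbf{K(1)} and \textbf{F(1)}, with $h=h_n\to0$ and $nh\ge1$,
\[
\frac{c}{nh^2}\le\mathcal E_n\le C\Big(\frac1{nh^2}+h^3\Big).
\]
In particular, $\mathcal E_n\asymp(nh^2)^{-1}$ if also $h=O(n^{-1/5})$.
\end{theorem}

\begin{proof}
Let $P$ be the law of \eqref{X}. In the three cases, the remainder in Lemma \ref{ratio} is $O(n^{-1})$, $O(n^{-1}+n^{2-\alpha})$ and $O((nh)^{-1})$. Each is negligible against the asserted lower bound. By Theorem \ref{main}, it suffices to prove the bounds for $L_n(P)$ and to check that $\gamma(P)\ge c$.

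For any square-integrable real variable $u$ and any $x,\theta\in H$,
\[
\langle\theta,x\rangle=E[u\langle\theta,X\rangle]+\langle\theta,x-E[uX]\rangle.
\]
Cauchy--Schwarz with $\theta=(\Sigma+s)^{-1}x$ gives $\ell_s(x)\le Eu^2+|x-E[uX]|^2/s$. Taking $u=W(y)\one_I(Y)/F(I)$ for an interval $I$ of positive mass, we obtain
\begin{equation}\label{star}
\ell_s(X(y))\le W(y)^2\Big\{\frac{G(I)}{F(I)^2}+\frac1s\sup_{z\in I}|\Phi(y)-\Phi(z)|^2\Big\}.
\end{equation}
We also use $|x|^2/(\lambda_1+s)\le\ell_s(x)\le|x|^2/s$. The second of these bounds implies
\begin{equation}\label{crude}
\frac1n\int_0^\infty(n\wedge\ell_s(x))^2ds\le2|x|^2 .
\end{equation}

\emph{The Cox process.} Here $|X|\le W$. For $s\le1$, choose $I\ni y$ with $G(I)=\sqrt s$. Then $F(I)\ge cG(I)$, and the supremum in \eqref{star} is at most $G(I)$. So $\ell_s(X)\le CW^2s^{-1/2}$. If $W^2\le n$, split the integral over $s$ at $W^4/n^2$ and at $1$. If $W^2>n$, use \eqref{crude}. The result is
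\[
L_n\le C\,E\Big[\min(W^2,W^4/n)\big(1+\log_+(n/W^2)\big)\Big].
\]
This is $O(n^{-1}\log n)$ under \textbf{G(1)}. Under \textbf{G(2)} we have $\Pr(W>x)\asymp x^{-\alpha}$, and summing over dyadic ranges of $W$ gives $O(n^{1-\alpha/2})$.

Since $W\ge\mu/\tau$, the operator $\Sigma$ dominates $(\mu/\tau)^2$ times the covariance of $\Phi(Y)$. After the change of variable $t\mapsto G(t)$, the latter is the covariance of the Brownian bridge, with eigenvalues $(\pi j)^{-2}$. Thus $\lambda_j\ge cj^{-2}$. It follows that $\gamma(P)>0$ and, by \eqref{eig}, that $L_n\ge cn^{-1}\log n$. Moreover, $|X|^2\ge W^2\int\min(F,1-F)^2dG\ge cW^2$. So under \textbf{G(2)},
\[
L_n\ge n\Pr\big(|X|^2\ge n(\lambda_1+1)\big)\ge cn^{1-\alpha/2}.
\]

\emph{The Jones process.} The density of $G$ satisfies $g(y)\le Cy^4$, and $|\bar f_h|\le C$. For $y\le2h$ we have $|\Phi(y)|^2\le Ch^{-2}G(3h)\le C$. By \eqref{crude}, such $y$ contribute at most $CE[W^2\one\{Y\le2h\}]\le Ch^3$ to $L_n$.

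For $y>2h$, let $I_k$ be the cell containing $y$ in the grid of mesh $2^{-k}h$, $k\ge0$. Put
\[
U(y)=\sum_{k\ge0}\frac{2^{-3k/2}}{G(I_k)},\qquad A(y)=h^{-1}+y^{-2}.
\]
We have $F(I_k)\ge W(y)G(I_k)/2$ and $W(y)^2h^{-2}G([y-2h,y+2h])\le C/h$. Hence $|X(y)|^2\le CA$, and \eqref{star} with \textbf{K(1)} gives
\[
\ell_s(X(y))\le C\min\Big\{A/s,\ \inf_{k\ge0}\big(2^{3k/2}U+4^{-k}A/s\big)\Big\}.
\]
For $s\le A/U$, the infimum is at most $CU(A/(Us))^{3/7}$. Therefore $\int_0^\infty\ell_s^2\,ds\le CUA$. The $G$-integral of $U$ over one cell of mesh $h$ is at most $\sum_k2^{-k/2}$. So these $y$ contribute to $L_n$ at most
\[
\frac Cn\sum_{2\le j\le\tau/h}\big(h^{-1}+(jh)^{-2}\big)\le\frac C{nh^2}.
\]

For the lower bound, $hE|\Phi(Y)|^2\to\int K^2\int g^2>0$, so $\tr\Sigma\ge c/h$. Young's convolution inequality gives
\[
E\,W^2\langle\theta,\Phi(Y)\rangle^2\le\sup(W^2g)\,\sup g\,\Big(\int|K|\Big)^2|\theta|^2 ,
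\]
so $\lambda_1\le C$. Thus $\gamma(P)\ge1/2$ for small $h$, and $\sum_{j>c'/h}\lambda_j\ge c'/h$ for a small $c'>0$. Now \eqref{eig} and $nh\ge1$ give $L_n\ge c/(nh^2)$.
\end{proof}

The coupling in $L_2$ also controls the $L_p$ statistics, at the scale $h^{1/2}$ used in \cite{Zamini}. Let $J_p(z)=\int|z(x)|^p(x/\mu)^{p/2}dF(x)$. The next statement differs from that of \cite{Zamini} in centering $f_n$ at $\bar f_h$ and in using the population weight in both statistics.

\begin{corollary}\label{Lp}
Assume \textbf{K(1)}, \textbf{F(1)}, $h\to0$ and $nh^2\to\infty$. There are copies $f_n'$ of $f_n$, independent of the data, such that for every $1\le p<\infty$,
\[
h^{-1/2}(nh)^{p/2}\big\{J_p(f_{n,n}-f_n)-J_p(f_n'-\bar f_h)\big\}\longrightarrow0\quad\text{in probability}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{lb}(iii) provides copies $T_n'=\sqrt n(f_n'-\bar f_h)$ of $T_n$, independent of the data, with $E|T_n^*-T_n'|^2\to0$. Let $Z(t)=\sqrt h(|T_n^*(t)|+|T_n'(t)|)$. By H\"older's inequality, the displayed quantity is bounded in absolute value by
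\[
p\,\|T_n^*-T_n'\|_{L_2(G)}\,\|Z^{p-1}\|_{L_4(G)}\,\|W^{1-p/2}\|_{L_4(G)} .
\]
The last factor is finite. In view of \eqref{TS}, it remains to show that $\sqrt hS_w$ is bounded in probability in $L_q(G)$ for every $q<\infty$.

With probability tending to one, $W(Y_i)\le n^{1/4}$ for all $i\le n$. Uniformly in $t$, the variable $\sqrt{h/n}\,X(Y)(t)\one\{W\le n^{1/4}\}$ is bounded by $C(nh^2)^{-1/4}$. Its second moment is $O(1/n)$, and by \textbf{F(1)} its mean is $O(n^{-5/4})$. Rosenthal's inequality, applied conditionally on the weights, bounds each moment of the truncated sum uniformly in $t$ and $n$. Integrating over $t$ proves the claim.
\end{proof}

\section*{Appendix}
\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove the lemmas used above. We take $m=0$ and write $x^{\otimes2}=x\otimes x$. Replacing a pair $(U,V)$ by a centered Gaussian pair with the same second moments gives Gelbrich's inequality \cite{Gelbrich},
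\begin{equation}\label{gel}
\beta^2(EU^{\otimes2},EV^{\otimes2})\le E|U-V|^2 .
\end{equation}
In particular, the $d_2$-distance of two laws is at least the $\beta$-distance of their covariances. For $R\succeq0$ and a random covariance $A'$, it also gives
\[
\beta^2(A,A+R)\le\tr R,\qquad\beta^2(A,EA')\le E\beta^2(A,A').
\]
For matrices, $\beta^2(V,I)=\tr(V^{1/2}-I)^2$; see \cite{Gelbrich}. Define
\[
\phi(x)=\min(x,x^2/n),\qquad D_s=\sum_{\lambda_j>s}\xi_j^2,\qquad M_n=\int_0^\infty E\phi(D_s)\,ds .
\]

\begin{lemma}\label{LM}
We have $M_n/8\le L_n\le8M_n$ and
\begin{gather}
M_n\ge\tfrac12\sum_j\lambda_j\min(1,j/n),\label{eig}\\
\tr\Sigma/(2n)\le M_n\le\tr\Sigma.\label{trace}
\end{gather}
If $\sup_jE\xi_j^4\le\kappa$, then $M_n\le2\kappa\sum_j\lambda_j\min(1,j/n)$.
\end{lemma}

\begin{proof}
Let $\bar D_s=s^{-1}\int_0^sD_u\,du=\sum_j\xi_j^2\min(1,\lambda_j/s)$. Then $\bar D_s/2\le\ell_s(X)\le\bar D_s$. Put
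\[
a=\int D_s\one\{D_s>n\}\,ds,\qquad b=\int D_s^2\one\{D_s\le n\}\,ds,
\]
so that $n\int\phi(D_s)ds=na+b$. Split $D$ into these two parts. The running average of the first is at most $a/s$, and Hardy's inequality applies to the second. Hence $\int(n\wedge\bar D_s)^2ds\le2(2na+4b)$. Since $D_s$ is nonincreasing, $\bar D_s\ge D_s$ for all $s$, and $\bar D_s\ge n$ for $s\le a/n$. Hence $\int(n\wedge\bar D_s)^2ds\ge\max(na,b)$. This proves the first assertion.

Let $J_s=ED_s=\#\{j:\lambda_j>s\}$. For increasing $\psi$ with $\psi(0)=0$,
\[
\int_0^\infty\psi(J_s)\,ds=\sum_j\lambda_j\{\psi(j)-\psi(j-1)\}.
\]
The convex function $\psi(x)=x^2/(n+x)$ is at most $\phi$, and $\psi(j)-\psi(j-1)\ge j/(n+j)$. Jensen's inequality now gives \eqref{eig}. Together with $\phi(x)\le x$, this gives \eqref{trace}. For the last assertion, $ED_s^2\le\kappa J_s^2$ implies $E\phi(D_s)\le\kappa\phi(J_s)$, and we take $\psi=\phi$.
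\end{proof}

\begin{lemma}\label{upper}
Let $w_1,\dots,w_n\ge0$ be independent of the data, with $\sum w_i=n$ and $Ew_i^2\le2$. The covariance $\widehat\Sigma_w$ of the law with masses $w_i/n$ at $X_i$ satisfies $E\beta^2(\widehat\Sigma_w,\Sigma)\le CL_n$.
\end{lemma}

\begin{proof}
Projection onto $e_1,\dots,e_d$ does not increase $M_n$, and its mean squared cost tends to zero as $d\to\infty$. So we may assume that $H=\mathbb R^d$ and that $\Sigma$ is diagonal and invertible. Let $A=n^{-1}\sum w_iX_i^{\otimes2}$. Since $E|n^{-1}\sum w_iX_i|^2\le2\tr\Sigma/n\le4M_n$, it suffices to treat $A$ in place of $\widehat\Sigma_w$.

Put $r_j=\xi_1^2+\dots+\xi_j^2$. Writing $\lambda_j=\int\one\{\lambda_j>s\}ds$ shows that
\begin{equation}\label{abel}
\sum_j\lambda_jE\,\xi_j^2\min(1,r_j/n)\le M_n .
\end{equation}
Let $\widetilde X=\sum_j\lambda_j^{1/2}\xi_j\one\{r_j\le n\}e_j$, and set
\[
R=E(X-\widetilde X)^{\otimes2},\qquad\Omega=E\widetilde X^{\otimes2}+R,\qquad
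\Delta=\frac1n\sum_iw_i\big(\widetilde X_i^{\otimes2}-E\widetilde X^{\otimes2}\big).
\]
Then $\Omega\succeq\Sigma/2$, and $\tr R\le M_n$ by \eqref{abel}. By \eqref{gel}, both $\beta^2(\Sigma,\Omega)$ and $E\beta^2(A,\Omega+\Delta)$ are at most $4M_n$.

To compare $\Omega$ with $\Omega+\Delta$, let $\Theta_{jk}=2\Delta_{jk}/(\lambda_j+\lambda_k)$ and
\[
\Omega'=\tfrac12(I+\Theta)\Sigma(I+\Theta)+(\Omega-\tfrac12\Sigma)=\Omega+\Delta+\tfrac12\Theta\Sigma\Theta .
\]
The two expressions show that $\beta^2(\Omega,\Omega')$ and $\beta^2(\Omega+\Delta,\Omega')$ are each at most $\frac12\tr\Theta\Sigma\Theta=\sum_{j,k}\Delta_{jk}^2/(\lambda_j+\lambda_k)$. By \eqref{abel}, the expectation of this sum is at most
\[
\frac2n\sum_{j,k}\lambda_{j\vee k}E\,\xi_j^2\xi_k^2\one\{r_{j\vee k}\le n\}\le4M_n.\qedhere
\]
\end{proof}

The next proof uses the leave-one-out resolvent identity from the theory of the Marchenko--Pastur law. Yaskov \cite{Yaskov} likewise uses resolvents to obtain necessary conditions.

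\begin{lemma}\label{lower}
For $n\ge2$, $L_n\le C\{\delta_n(P)+\lambda_1/n\}$ and $\gamma(P)L_n\le C\delta_n(P)$.
\end{lemma}

\begin{proof}
Let $\widetilde\Sigma=\frac n{n-1}\widehat\Sigma_n$ and $e=E\beta^2(\widetilde\Sigma,\Sigma)$. As $E\widetilde\Sigma=\Sigma$, convexity gives $e\le2\delta_n(P)$. Let $A=n^{-1}\sum X_i^{\otimes2}$. Passing through $\widehat\Sigma_n$ gives $E\beta^2(A,\widetilde\Sigma)\le3\tr\Sigma/n$. Hence $E\beta^2(A,\Sigma)\le2e+6\tr\Sigma/n$.

\emph{Step 1: reduction to identity covariance.} For $s>0$, let $\Psi_sx=(\lambda_j^{-1/2}\langle x,e_j\rangle)_{\lambda_j>s}$. Since $\int_0^\infty|\Psi_sx|^2ds\le|x|^2$, applying $\Psi_s$ to an optimal coupling gives
\begin{equation}\label{slice}
\int_0^\infty\beta^2(\Psi_sA\Psi_s^*,I)\,ds\le\beta^2(A,\Sigma).
\end{equation}

\emph{Step 2: identity covariance.} Fix $s<\lambda_1$. Write $\eta_i=\Psi_sX_i\in\mathbb R^J$ and $V=n^{-1}\sum\eta_i^{\otimes2}=\Psi_sA\Psi_s^*$. Put
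\[
V'=V-\eta_1^{\otimes2}/n,\qquad q=\langle\eta_1,(V'+I)^{-1}\eta_1\rangle/n,\qquad u=E\tr(V+I)^{-1}.
\]
The Sherman--Morrison formula, exchangeability, and the independence of $\eta_1$ and $V'$ give
\[
J-u=nE\frac q{1+q},\qquad nEq=E\tr(V'+I)^{-1}\le u+\frac Jn .
\]
Let $t=E\tr[(V-I)^2(V+I)^{-1}]$. Since $(v-1)^2/(v+1)=v-3+4/(v+1)$, we have $t=4u-2J$. Since $(v-1)^2/(v+1)\le2(\sqrt v-1)^2$, we have $t\le2E\beta^2(V,I)$. With $\chi(x)=x^2/(1+x)$, subtraction yields
\[
nE\chi(q)\le t/2+J/n .
\]

Let $\Pi$ be the spectral projection of $V'$ for $(3,\infty)$. Because $V'\preceq V$ and $(v-1)^2/(v+1)\ge1$ for $v\ge3$, we have $E|\Pi\eta_1|^2=E\tr\Pi\le t$. Also $|\eta_1|^2/n\le4q+|\Pi\eta_1|^2/n$. The inequality $\chi(4x+y)\le32\chi(x)+2y$ now gives
\[
E\phi(D_s)\le2nE\chi(|\eta_1|^2/n)\le36t+64J/n\le72E\beta^2(V,I)+64J/n .
\]
Integrating over $s$ and using \eqref{slice}, we obtain
\begin{equation}\label{almost}
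M_n\le C(e+\tr\Sigma/n).
\end{equation}

\emph{Step 3: the trace term.} Suppose $z_i=\langle X_i,\theta\rangle$ has variance one, and let $\kappa=E|z_1^2-1|\le2$. Then
\[
v:=\langle\widetilde\Sigma\theta,\theta\rangle=\frac1n\sum_iz_i^2-\frac1{n(n-1)}\sum_{i\ne j}z_iz_j .
\]
The Marcinkiewicz--Zygmund inequality gives $E|\sum(z_i^2-1)|\ge c\sqrt n\kappa$. The last term in $v$ has $L_2$ norm at most $2/n$. So $E|v-1|\ge c\kappa/\sqrt n-2/n$. Conditioning on $z_1$ gives $E|v-1|\ge\kappa/n$. Together, these imply $E|v-1|\ge c\kappa^2/\sqrt n$. Since $Ev=1$, Cauchy--Schwarz gives
\begin{equation}\label{onedim}
E(\sqrt v-1)^2\ge c\kappa^4/n .
\end{equation}
Taking $\theta=\lambda_1^{-1/2}e_1$, we get $e\ge c\lambda_1(E|\xi_1^2-1|)^4/n$.

For real $x,y$, one of the numbers $x^2$, $y^2$, $(x+y)^2/2$ differs from $1$ by at least $1/3$. Hence one of the variables $\xi_{2k-1}$, $\xi_{2k}$, $(\xi_{2k-1}+\xi_{2k})/\sqrt2$ has $\kappa\ge1/9$. Write it as $\langle X,\theta_k\rangle$. The $\theta_k$ are orthogonal and $|\theta_k|^2\le1/\lambda_{2k}$, so $|x|^2\ge\sum_k\lambda_{2k}\langle x,\theta_k\rangle^2$. Apply this to an optimal coupling and use \eqref{onedim}:
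\[
e\ge\frac cn\sum_k\lambda_{2k}\ge\frac c{2n}(\tr\Sigma-\lambda_1).
\]
Thus \eqref{almost} improves to $M_n\le C(e+\lambda_1/n)$. The two lower bounds for $e$ also give $\gamma(P)\lambda_1/n\le Ce$. Both assertions follow.
\end{proof}

The following Gaussian approximation belongs to the line of work \cite{Zhai,EMZ,Bonis,FSWW,Ruan} and overlaps with it. We need it with $L_n$ on the right and under second moments only, so we prove it in full. Hermite expansions of transport velocities appear in \cite{Bonis}, and Bessel's inequality is used for such bounds in \cite{Ruan}. Matching moments by a variable with a Gaussian component is as in Zhilova \cite{Zhilova}. Aronow and Lopatto \cite{AL} remove a logarithm by a related control of third moments.

\begin{lemma}\label{gauss}
For every $n\ge1$, $d_2^2(\Lambda_n(P),N(0,\Sigma))\le CL_n$.
\end{lemma}

\begin{proof}
As in Lemma \ref{upper}, we may assume that $\xi=(\xi_j)$ lies in $\mathbb R^d$. Group the coordinates into the blocks $\{j:2^{-b-1}<\lambda_j\le2^{-b}\}$, $b\in\mathbb Z$, and discard the empty ones. Write $x_b$, $x_{\le b}$ and $x_{<b}$ for the corresponding projections. Put $\|x\|^2=\sum_b2^{-b}|x_b|^2$ and $\rho_b=|\xi_{\le b}|^2$. Since $D_s\ge\rho_b$ for $2^{-b-2}<s\le2^{-b-1}$,
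\begin{equation}\label{blocks}
\sum_b2^{-b}E\,\rho_b(n\wedge\rho_b)\le4nM_n .
\end{equation}
Let $\xi^{(1)},\dots,\xi^{(n)}$ be independent copies of $\xi$. It suffices to couple $\sum_i\xi^{(i)}$ with $N(0,nI)$ at cost $E\|\cdot\|^2\le CnM_n$.

\emph{Step 1: truncation.} Let $\eta_i(\xi)$ be $\sum_b\xi_b\one\{\rho_b\le i\}$ minus its mean. Then
\begin{equation}\label{size}
|\eta_i(\xi)_{\le b}|\le\sqrt{i\wedge\rho_b}+E\sqrt{i\wedge\rho_b}\le2\sqrt i .
\end{equation}
Let $\Omega_i$ and $R_i$ be the covariances of $\eta_i(\xi)$ and $\xi-\eta_i(\xi)$. Then $\Omega_i+R_i\succeq I/2$. By \eqref{blocks} and \eqref{trace},
\[
\sum_{i\le n}E\|\xi-\eta_i(\xi)\|^2\le\sum_b2^{-b}E|\xi_b|^2(n\wedge\rho_b)\le4nM_n,\qquad E\|\xi\|^2\le4nM_n .
\]
Put $R=I+\sum R_i$. Let $\pi_0$ be the law of $\sum_i\eta_i(\xi^{(i)})$ plus an independent $N(0,R)$ vector. We can replace $\sum\xi^{(i)}$ by $\pi_0$ at cost $CnM_n$. By \eqref{gel} for the norm $\|\cdot\|$, we can replace $N(0,nI)$ by $\pi_{2n}=N(0,R+\sum\Omega_i)$ at no greater cost. It remains to couple $\pi_0$ and $\pi_{2n}$.

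\emph{Step 2: a path of laws.} We join them by laws $\pi_t$, $0\le t\le2n$, in two passes. Each pass has stages $i=1,\dots,n$, and each stage is parametrized by $\theta\in[0,1]$. Write $\eta=\eta_i(\xi)$, and let $\varepsilon$ be an independent Bernoulli variable with mean $1/8$. In stage $i$, the $i$th summand $\zeta$ has law
\[
(1-\theta)\mathcal L(\eta)+\theta\mathcal L(2\varepsilon\eta)\ \ \text{(first pass)},\qquad
(1-\theta)\mathcal L(2\varepsilon\eta)+\theta\mathcal L(0)\ \ \text{(second pass)}.
\]
In both passes an independent $N(0,\theta\Omega_i/2)$ vector is added, and it is kept after the stage ends.

Thus $\pi_t=\mathcal L(U+\zeta)$ with $U$ independent of $\zeta$. Since $R_l+\Omega_l/2\succeq I/4$, we can write $U=U_0+\sigma Z$, where $Z$ is standard normal and independent of $U_0$. Here $\sigma^2=i/4$ in the first pass and $\sigma^2=n/4$ in the second. By \eqref{size}, $|\zeta|$ and $2|\eta|$ are at most $8\sigma$.

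Let $\eta'$ be an independent copy of $\eta$, and let $\psi\in C_c^\infty$. In the first pass,
\begin{align*}
\frac d{dt}\int\psi\,d\pi_t={}&\tfrac18E[\psi(U+2\eta)-\psi(U)]-E[\psi(U+\eta)-\psi(U)]\\
&+\tfrac14E\nabla^2\psi(U+\zeta)[\eta',\eta'].
\end{align*}
In the second pass, the first two terms are replaced by $-\frac18E[\psi(U+2\eta)-\psi(U)]$. Represent $\zeta$ as $\eta$ times an independent variable with values in $\{0,1,2\}$, and expand around $U$ with integral remainders.

The linear terms vanish because $E\eta=0$. The quadratic terms have total coefficient $\frac14-\frac12+\frac14=0$ in the first pass and $-\frac14+\frac14=0$ in the second. In the first pass the cubic terms vanish too, because $2^3/8=1$ and $E\zeta=0$. Put $k=4$ in the first pass and $k=3$ in the second. The derivative is then an integral, against a signed measure of total variation at most $C$, of terms
\begin{equation}\label{terms}
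E\nabla^k\psi(U+a\eta)[y^1,\dots,y^k],\qquad0\le a\le2,\quad y^l\in\{\eta,\eta'\}.
\end{equation}

\emph{Step 3: a velocity field.} Every $k$-linear form $T$ satisfies
\begin{equation}\label{tele}
T[y^1,\dots,y^k]=\sum_b\sum_{l=1}^kT[y^1_{<b},\dots,y^{l-1}_{<b},y^l_b,y^{l+1}_{\le b},\dots,y^k_{\le b}].
\end{equation}
Apply this to \eqref{terms}. In each summand we keep the derivative along $y_b^l$ and remove the others, conditionally on $\eta$ and $\eta'$, as follows.

Fix a test function $\psi_1$, directions $w_1,\dots,w_{k-1}$, and $y$ with $|y|\le8\sigma$. Gaussian integration by parts gives
\[
E\nabla^{k-1}\psi_1(U+y)[w_1,\dots,w_{k-1}]=E\,\psi_1(U+y)\mathrm{He}(Z),
\]
where $\mathrm{He}(Z)$ is the Wick product of the variables $\langle w_l,Z\rangle/\sigma$. Take a fresh independent $\zeta$, and put $z=(y-\zeta)/\sigma$, so that $|z|\le16$. Shifting $Z$ by $z$ turns the right side into
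\[
E\big[\psi_1(U+\zeta)\,\mathrm{He}(Z-z)e^{\langle z,Z\rangle-|z|^2/2}\big].
\]
The factor multiplying $\psi_1$ has second moment $E[e^{|z|^2}\mathrm{He}(Z+z)^2]\le C\prod_l(|w_l|/\sigma)^2$. Its conditional expectation given $U+\zeta=x$ obeys the same bound in $L_2(\pi_t)$. That conditional expectation is a ratio of Gaussian integrals, so it is jointly measurable in $x$ and all parameters.

In the $b$th summand of \eqref{tele}, the removed directions have length at most $|\eta_{\le b}|\vee|\eta'_{\le b}|$. Call $\xi$ the copy that supplies the kept direction, and average over the other copy. By \eqref{size} and Jensen's inequality, there are functions $q_{t,b}$, not depending on $\psi$, with
\begin{gather*}
\frac d{dt}\int\psi\,d\pi_t=\sum_b\int\big\langle\nabla\psi(x),E[\eta_i(\xi)_b\,q_{t,b}(x,\xi)]\big\rangle\,\pi_t(dx),\\
\|q_{t,b}(\cdot,\xi)\|_{L_2(\pi_t)}\le C(a_{t,b}+Ea_{t,b}).
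\end{gather*}
Here $a_{t,b}=(1\wedge\rho_b/i)^{3/2}$ in the first pass and $a_{t,b}=1\wedge\rho_b/n$ in the second. Summing over the stages gives
\begin{equation}\label{sum}
\int_0^{2n}a_{t,b}\,dt\le4(n\wedge\rho_b).
\end{equation}
Put $u_{t,b}(x,\xi)=\one\{\rho_b\le i\}\{q_{t,b}(x,\xi)-Eq_{t,b}(x,\xi)\}$. It obeys the same bound as $q_{t,b}$, with a larger $C$, and $E[\eta_i(\xi)_b\,q_{t,b}]=E[\xi_b\,u_{t,b}]$. So $\pi_t$ solves the continuity equation with velocity
\[
v_t(x)=\sum_bE[\xi_b\,u_{t,b}(x,\xi)].
\]

\emph{Step 4: the coupling.} We use the superposition principle \cite[Theorem 8.2.1]{AGS}. It says that if a weakly continuous curve $\pi_t$ solves the continuity equation with a Borel field $v_t$, and $\iint|v_t|^2d\pi_t\,dt<\infty$, then there is a random absolutely continuous path with $x_t\sim\pi_t$ for all $t$ and $\dot x_t=v_t(x_t)$ for almost all $t$. The integrability condition holds here, since $a_{t,b}\le1$ and there are finitely many blocks. Taking $\xi$ independent of the path, we have
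\[
(x_{2n}-x_0)_b=E_\xi\Big[\xi_b\int_0^{2n}u_{t,b}(x_t,\xi)\,dt\Big].
\]
The coordinates of $\xi$ are orthonormal random variables. Bessel's inequality, then Minkowski's inequality for fixed $\xi$, and then \eqref{sum} give
\[
E|(x_{2n}-x_0)_b|^2\le E_\xi\Big(\int_0^{2n}\|u_{t,b}(\cdot,\xi)\|_{L_2(\pi_t)}dt\Big)^2\le CE(n\wedge\rho_b)^2 .
\]
Multiply by $2^{-b}$, sum over $b$, and use \eqref{blocks}.
\end{proof}

\begin{lemma}\label{ratio}
In the length-biased model, let $EW^2<\infty$, let $P$ be the law of \eqref{X}, and let $\Phi_\infty=\sup_y|\Phi(y)|$. Then
\[
\big(\mathcal E_n^{1/2}-B_n(P)^{1/2}\big)^2\le C\Phi_\infty^2\big\{n^{-1}+E\min(W^2,W^4/n^2)\big\}.
\]
\end{lemma}

\begin{proof}
Let $w$ be either the vector $1$ of unit weights or the vector $w^*$ of resampling counts. In both cases each moment of $w_i$ is bounded uniformly in $n$. Put $S_w=n^{-1/2}\sum w_iX_i$ and $\bar W_w=n^{-1}\sum w_iW(Y_i)$. Then
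\begin{equation}\label{TS}
T_n=S_1/\bar W_1,\qquad T_n^*=S_{w^*}/\bar W_{w^*}-S_1/\bar W_1,\qquad\bar W_w\ge\mu/\tau .
\end{equation}
The law of $S_1$ is $\Lambda_n(P)$, and the conditional law of $S_{w^*}-S_1$ is $\Lambda_n(P_n)$. So it suffices to bound $E|S_w|^2(1-1/\bar W_w)^2$.

The centered vector $\zeta=(X/\Phi_\infty,W-1)\in H\oplus\mathbb R$ has norm at most $CW$. With $V=n^{-1/2}\sum w_i\zeta_i$,
\[
|S_w|^2(1-1/\bar W_w)^2\le C\Phi_\infty^2\min(|V|^2,|V|^4/n).
\]
Write $V=V'+V''$, where $V'$ and $V''$ are formed from the centered versions of $\zeta\one\{W\le n\}$ and $\zeta\one\{W>n\}$. The minimum is at most $16|V'|^4/n+4|V''|^2$. Conditionally on $w$, the summands are independent and centered. Therefore
\[
E|V'|^4\le C\big(1+n^{-1}EW^4\one\{W\le n\}\big),\qquad E|V''|^2\le CEW^2\one\{W>n\},
\]
and the lemma follows.
\end{proof}

\end{document}
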